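\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mean}{\operatorname{\mathbb{E}}}
\newcommand{\cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill $\square$\medskip}

\title{A sixty degree threshold for isotropic T-tessellations and a Gibbsian phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kiêu, Adamczyk-Chauvat, Monod and Stoica introduced Gibbsian T-tessellations of a bounded domain in order to produce regular patterns, such as patterns with nearly right angles. We ask how regular a T-tessellation of the whole plane can be if it is also isotropic and weakly dependent. Among stationary, isotropic and ergodic T-tessellations whose local number of cells has finite moments, the answer changes at $60^\circ$. Any smaller minimal angle is compatible with a finite range of dependence. If all angles exceed $60^\circ$, the mixing coefficient between two unit discs at distance $r$ is never $O(r^{-2-\epsilon})$. The rate $r^{-2}$ is attained, even with all angles arbitrarily close to $90^\circ$. We deduce an orientational phase transition for a Gibbs model with motion-invariant interactions of finite range: the Gilbert tessellation with a hard minimal angle and with generous cut-offs on segment length and seed density. For a small minimal angle it has an isotropic state with exponentially decaying correlations. From $60^\circ$ on, each of its stationary isotropic states either selects a global orientation spontaneously or has non-integrable correlations.
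\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Tessellations with only T-shaped vertices (T-tessellations) are used as models of field patterns and crack networks. In such patterns, segments tend to meet at nearly right angles. Kiêu, Adamczyk-Chauvat, Monod and Stoica \cite{kams} defined a completely random T-tessellation of a bounded domain, relying on a counting bound by Kahn \cite{kahn}. They modified it by Gibbs energies, one of which penalizes sharp angles. This penalty was found to be significant in all three agricultural landscapes analysed in \cite{landscape}. The passage to the whole plane was posed in \cite{kams} as an open problem.

For statistical purposes, one would like a model on the whole plane to have correlations which are integrable in the distance. Assumptions of this kind underlie the usual central limit theorems for random fields \cite{bolthausen}. Since the angle penalty is invariant under rotations, one would also like the model to have no preferred direction. The classical isotropic T-tessellations \cite{gilbert,acs,stit} all contain arbitrarily sharp angles. Rectangular models \cite{mm} have right angles, but they also have fixed axes. Our aim is to decide how far regular angles, isotropy and weak dependence can be combined.

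We show that there is a sharp threshold at $60^\circ$, and we determine the best decay exponent on each side of it. This is done among all stationary, isotropic and ergodic T-tessellations satisfying a moment condition. Below the threshold, distant regions can be exactly independent. From the threshold up to $90^\circ$, the best exponent is $2$. The negative half of this statement involves no Gibbs structure, so no choice of energy or reference measure can get around it. We then use it to prove a phase transition for a Gibbsian T-tessellation whose interactions are invariant under all translations and rotations.

The mechanism is topological. If all angles exceed $60^\circ$, every cell is a quadrilateral, and the orientation of the cells is an angle field without vortices. The role of vortices in destroying orientational order is the basis of the theories of Kosterlitz and Thouless \cite{kt} and of Nelson and Halperin \cite{nh}. The closest rigorous results that we know of concern lattice systems. Aizenman \cite{aizenman} proved slow decay of correlations for a plane rotor model with a hard constraint excluding vortices. Holroyd, Schramm and Wilson \cite{hsw} used a height function to show that a stationary proper $3$-colouring of $\Z^2$ cannot be finitely dependent. Our lower bound is a relative of their argument, with isotropy in place of parity. Our construction below the threshold rests on Bishop's theorem on quadrilateral meshes \cite{bishop}.

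Two restrictions should be stated. The phase transition is proved for a hard lower bound on the angles, and not for a finite penalty alone. It is proved for a modification of the Gilbert tessellation. In a bounded domain this model has a stable density with respect to the completely random T-tessellation, so it is a Gibbs model in the sense of \cite{kams}, but it is not one of the examples treated there.

Section~\ref{sec:space} fixes the definitions and constructs the orientation field. Section~\ref{sec:threshold} states the threshold theorem and its two ingredients, a sum rule and a way of turning general vertices into T-vertices. The Gibbs model is studied in Section~\ref{sec:gibbs}.

Random tessellations and point patterns are written in bold. The closed disc with centre $x$ and radius $r$ is $B(x,r)$, and $e_1=(1,0)$. The letters $c$ and $C$ also stand for positive constants which may change from line to line. The longer proofs are given in the appendices.

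\section{T-tessellations of the plane}
\label{sec:space}

A \emph{tessellation} is a locally finite covering of $\R^2$ by compact convex polygons, the \emph{cells}, with disjoint non-empty interiors. Its \emph{vertices} are the corners of the cells. They cut the cell boundaries into \emph{edges}. The angle between two consecutive edges at a vertex is \emph{flat} if it equals $\pi$. A \emph{bar} is a maximal chain of edges joined through flat angles. A cell is called a triangle or a quadrilateral according to its number of corners, so flat angles on its boundary are not counted.

\begin{definition}
A \emph{T-tessellation} is a tessellation in which every vertex has three edges and one flat angle, and no two bars lie on the same line. Its bars are called \emph{segments}. The \emph{angle} $\phi(v)\in(0,\pi/2]$ of a vertex $v$ is the smallest of the three angles at $v$.
\end{definition}

The following observation will be used to recognize tessellations.

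\begin{lemma}
\label{lem:faces}
Consider a non-empty, locally finite, straight-line plane graph whose angles all lie in $[\gamma,\pi-\gamma]\cup\{\pi\}$, with $\gamma>0$, and whose bars have length at most $L$. Then its faces are convex polygons of perimeter at most $2\pi L/\gamma$.
\end{lemma}
\begin{proof}
A face has no reflex angle, so it is convex. Its boundary turns by at least $\gamma$ at each corner, so there are at most $2\pi/\gamma$ corners. Each of its sides lies in a bar.
\end{proof}

Let $\TT$ be a random T-tessellation. It is \emph{stationary} if its law is invariant under translations and \emph{isotropic} if its law is invariant under rotations. Ergodicity always refers to translations. Let $\NN$ be the number of cells meeting $B(0,1)$, and let $\cF(A)$ be the $\sigma$-algebra generated by the cells meeting $A$. We measure dependence by the mixing coefficient
\begin{equation*}
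m(r)=\sup|\cov(f,f')|,
\end{equation*}
where $f$ and $f'$ take values in $[-1,1]$ and are measurable with respect to $\cF(B(0,1))$ and $\cF(B(re_1,1))$ respectively. We say that $\TT$ has \emph{finite range} if $\cF(A)$ and $\cF(A')$ are independent whenever the distance between $A$ and $A'$ exceeds some constant.

The first proposition follows from the classical fact that the typical cell has four corners on average.

\begin{proposition}
\label{prop:quad}
Let $\TT$ be stationary with $\mean\NN<\infty$. If $\TT$ has almost surely no triangle, then almost surely all its cells are quadrilaterals. This applies when all angles exceed $\pi/3$.
\end{proposition}
\begin{proof}
Let $\lambda_k$ be the intensity of cells with $k$ corners, $\lambda=\sum\lambda_k<\infty$, and $\lambda_{\rm v}$ the intensity of vertices. Each vertex is a corner of two cells, and their exterior angles at that vertex add up to $\pi$. The exterior angles of a cell add up to $2\pi$. Mass transport gives $\pi\lambda_{\rm v}=2\pi\lambda$ and $\sum k\lambda_k=2\lambda_{\rm v}$. Hence $\lambda_3=\sum_{k\geq5}(k-4)\lambda_k$. Finally, every triangle has an angle of at most $\pi/3$.
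\end{proof}

We now give an orientation to each convex quadrilateral. For non-parallel lines $a$ and $b$, define $j(a,b)\in(-\pi/2,\pi/2)$ by requiring that the anticlockwise rotation through $\pi/2+j(a,b)$ make $a$ parallel to $b$. Then $j(b,a)=-j(a,b)$.

Let $a_1,\dots,a_4$ be the side lines of a convex quadrilateral $c$, in anticlockwise order. Its exterior angles are $\pi/2+j(a_i,a_{i+1})$, so the four numbers $j(a_i,a_{i+1})$ add up to zero. There are therefore unique numbers $\eta(c,a_i)$ with zero sum such that
\begin{equation}
\label{eq:eta}
\eta(c,a)-\eta(c,b)=j(a,b)\quad\text{for adjacent sides $a$ and $b$.}
\end{equation}
They satisfy $|\eta(c,a_i)|\leq\pi/2$. The \emph{orientation} of $c$ is
\begin{equation*}
o(c)=\text{(direction of $a_i$)}+\eta(c,a_i)\pmod{\pi/2}.
\end{equation*}
By \eqref{eq:eta} it does not depend on $i$. For a rectangle it is the direction of the sides. If two quadrilateral cells $c$ and $c'$ share an edge on the line $s$, put
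\begin{equation*}
\delta(c,c')=\eta(c',s)-\eta(c,s).
\end{equation*}
This number lies in $[-\pi,\pi]$, is congruent to $o(c')-o(c)$ modulo $\pi/2$, and is unchanged by translations and rotations.

\begin{proposition}
\label{prop:lift}
Let all cells of a T-tessellation be quadrilaterals. There is a real function $\theta$ on the cells such that $\theta(c)\equiv o(c)$ modulo $\pi/2$, and $\theta(c')-\theta(c)=\delta(c,c')$ whenever $c$ and $c'$ share an edge. It is unique up to an additive constant in $(\pi/2)\Z$.
\end{proposition}
\begin{proof}
The plane is simply connected, so it is enough to check that $\delta$ sums to zero around each vertex. Suppose that a segment on the line $s'$ ends on a segment on the line $s$. Let $c_0$ be the cell with the flat angle there, and let $c_1$, $c_2$ be the other two. By \eqref{eq:eta},
\begin{align*}
&\delta(c_0,c_1)+\delta(c_1,c_2)+\delta(c_2,c_0)\\
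&\qquad=[\eta(c_1,s)-\eta(c_1,s')]+[\eta(c_2,s')-\eta(c_2,s)]=j(s,s')+j(s',s)=0.
\end{align*}
\end{proof}

\section{The sixty degree threshold}
\label{sec:threshold}

For $0<\alpha<\pi/2$, let $\cR(\alpha)$ be the class of stationary, isotropic and ergodic random T-tessellations such that $\NN$ has finite moments of all orders and, almost surely, $\phi(v)>\alpha$ at every vertex.

\begin{theorem}
\label{thm:threshold}
Let $0<\alpha<\pi/2$.
\begin{enumerate}
\item[(a)] If $\alpha<\pi/3$, some member of $\cR(\alpha)$ has finite range.
\item[(b)] If $\alpha\geq\pi/3$, every member of $\cR(\alpha)$ satisfies
\begin{equation*}
\int_1^\infty r\,m(r)^{1-\epsilon}\;dr=\infty\quad\text{for all }\epsilon\in(0,1).
\end{equation*}
If $\NN$ is bounded, this also holds for $\epsilon=0$.
\item[(c)] For every $\alpha$, some member of $\cR(\alpha)$ has bounded $\NN$ and $m(r)=O(r^{-2})$.
\end{enumerate}
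\end{theorem}

Thus the largest $s$ such that $m(r)=O(r^{-s})$ for some member of $\cR(\alpha)$ is equal to $2$ on the whole interval $\pi/3\leq\alpha<\pi/2$.

\subsection{Tessellations without triangles}
\label{sec:sumrule}

Suppose that all cells are quadrilaterals, and regard $\theta$ as a function on the plane which is constant inside each cell. Fix a smooth radial probability density $\kappa$ supported in $B(0,1)$, and put
\begin{equation*}
\Theta=\theta*\kappa,\qquad g=(g_1,g_2)=\nabla\Theta.
\end{equation*}
The vector $g(x)$ measures how fast the pattern turns near $x$. It does not depend on the additive constant in $\theta$.

In a T-tessellation, two cells with a common point share an edge. Hence the cells meeting $B(x,1)$ are connected to one another through shared edges, and they determine the differences of $\theta$ on that disc. It follows that $g(x)$ is $\cF(B(x,1))$-measurable and that
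\begin{equation}
\label{eq:gbound}
|g(0)|+|\nabla g(0)|\leq C\,\NN.
\end{equation}

\begin{definition}
A stationary isotropic $\TT$ has a \emph{global orientation} if there is a measurable function $W$, with values in the unit circle, such that
\begin{equation*}
W(\TT+x)=W(\TT),\qquad W(\rho_t\TT)=e^{4it}\,W(\TT)
\end{equation*}
almost surely, for each $x\in\R^2$ and each rotation $\rho_t$ of angle $t$ about the origin.
\end{definition}

In that case $W(\TT)$ is translation invariant and uniformly distributed, so $\TT$ is not ergodic. Every realization selects a pair of perpendicular axes. In other words, the rotational symmetry is spontaneously broken.

\begin{theorem}
\label{thm:sumrule}
Let $\TT$ be a stationary isotropic T-tessellation with $\mean\NN^2<\infty$ and almost surely no triangle. Put $\Gamma(r)=\cov(g_2(0),g_2(re_1))$. Then
\begin{equation}
\label{eq:sumrule}
\mean\big(\Theta(re_1)-\Theta(0)\big)^2=2\int_0^r s\,\Gamma(s)\;ds .
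\end{equation}
If this quantity is bounded in $r$, then $\TT$ has a global orientation.
\end{theorem}

Identities such as \eqref{eq:sumrule} are classical for isotropic gradient fields. The proof is in Appendix~\ref{app:sumrule}.

Theorem~\ref{thm:threshold}(b) follows. By Proposition~\ref{prop:quad} and ergodicity, Theorem~\ref{thm:sumrule} gives $\int_1^\infty r|\Gamma(r)|\,dr=\infty$. On the other hand, Davydov's covariance inequality \cite{davydov} and \eqref{eq:gbound} give
\begin{equation*}
|\Gamma(r)|\leq C\,(\mean\NN^p)^{2/p}\,m(r)^{1-2/p}\quad\text{for every }p>2.
\end{equation*}
When $\NN$ is bounded, $|\Gamma(r)|\leq Cm(r)$ by the definition of $m$.

\subsection{Two constructions}
\label{sec:constructions}

For parts (a) and (c) of Theorem~\ref{thm:threshold}, we first build a tessellation with good angles but with vertices of several types. The vertices are then opened into small pinwheels, a device familiar from reciprocal frames and twist folds. The angles change as little as we wish.

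\begin{proposition}
\label{prop:pinwheel}
Let $\pi/3\leq\gamma\leq\pi/2$, $\alpha<\gamma$ and $L>0$. Consider tessellations whose angles all lie in $[\gamma,\pi-\gamma]\cup\{\pi\}$ and whose bars have length at most $L$. There is a randomized rule which almost surely turns each of them into a T-tessellation with all angles greater than $\alpha$.

The rule uses independent random variables attached to the bars, and it commutes in distribution with translations and rotations. The new cells meeting a set $A$ depend only on the bars within a fixed distance of $A$ and on their variables. There are at most four times as many such cells as such bars.
\end{proposition}

The proof is in Appendix~\ref{app:pinwheel}.

For part (a), the plane is cut into polygons by a local random rule, and each polygon is meshed separately by Bishop's theorem. The meshes need not match, since flat angles are allowed. Details are given in Appendix~\ref{app:finite}.

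For part (c), small crosses are aligned with a slowly varying angle field, which receives one independent contribution from each dyadic scale. The contributions common to two discs at distance $r$ change the law of each disc by $O(1/r)$. The covariance is the product of two such effects. Details are given in Appendix~\ref{app:sharp}.

\section{A Gibbsian phase transition}
\label{sec:gibbs}

We recall Gilbert's model \cite{gilbert}. A \emph{seed} is a point of the plane marked with a line through it. At time zero, two rays start from each seed along its line, at unit speed. A ray stops when it reaches a point already covered by another ray. Because the speed is finite, the history of a ray up to time $t$ depends only on the seeds within distance $2t$ of its own seed, see \cite{ss}. Ties have probability zero under all the laws considered below.

Each ray also carries a positive number, its \emph{tolerance}. Let $\Pi$ be the law of the Poisson process of seeds with unit intensity, uniform directions and independent standard exponential tolerances.

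The model has two cut-offs $L\geq2$ and $M\geq9$, a minimal angle $\alpha\in(0,\pi/2)$ and a penalty $\beta\geq0$. A point $z$ of the plane is \emph{good} for a seed configuration if the following two conditions hold.
\begin{enumerate}
\item The disc $B(z,L)$ contains a seed, and $B(z,1)$ contains at most $M$ seeds.
\item Every ray from a seed in $B(z,1)$ stops before time $L$. The angle $\phi$ at which it stops exceeds $\alpha$, and $\beta(\pi/2-\phi)$ is at most its tolerance.
\end{enumerate}
Whether $z$ is good depends only on the seeds in $B(z,3L)$. For a compact set $\Lambda$, let $P_\Lambda$ be $\Pi$ conditioned on all points of $\Lambda$ being good. Integrating out the tolerances gives each vertex concerned the weight
\begin{equation*}
\mathbf{1}_{\{\phi(v)>\alpha\}}\,e^{-\beta(\pi/2-\phi(v))}.
\end{equation*}
This is the angle penalty of \cite[Example 4]{kams} with a hard core added.

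The link with the completely random T-tessellation is as follows. The intensity of seeds is the product of the invariant measure on lines and of length along the line. So when rays are grown in a bounded convex domain $D$, the density of a tessellation $T$ with $n$ segments is proportional to the volume of the set of seed positions, one on each segment, which grow into $T$. This volume is at most $(\operatorname{diam}D)^n$, and the weights and cut-offs only reduce it. The density is therefore stable in the sense of \cite{kams}.

\begin{definition}
A \emph{Gibbs state} is a law on seed configurations with two properties. Almost surely every point of the plane is good. Given the seeds outside any bounded Borel set, the seeds inside follow $\Pi$ conditioned on every point being good.
\end{definition}

A Gibbs state is locally absolutely continuous with respect to $\Pi$, so its seeds are in general position. By Lemma~\ref{lem:faces}, they grow into a T-tessellation whose cells have bounded diameter. All its angles exceed $\alpha$, and $\NN$ is bounded. The cells meeting a set are determined by the seeds within a fixed distance of it. The coefficient $m(r)$ and the notion of global orientation refer below to this tessellation.

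\begin{theorem}
\label{thm:gibbs}
Let $L$ be large enough, and let $M$ be large enough given $L$. There is $\alpha_0>0$ such that the following statements hold.
\begin{enumerate}
\item[(a)] For all $\alpha\in(0,\pi/2)$ and $\beta\geq0$, a stationary isotropic Gibbs state exists.
\item[(b)] Let $\alpha\leq\alpha_0$ and $\beta\leq\alpha_0$. As $\Lambda$ grows to contain every bounded set, $P_\Lambda$ converges in total variation on bounded windows to a stationary, isotropic and ergodic Gibbs state. For this state $m(r)\leq Ce^{-cr}$.
\item[(c)] Let $\alpha\geq\pi/3$ and $\beta\geq0$. Every stationary isotropic Gibbs state either has a global orientation or satisfies $\int_1^\infty r\,m(r)\,dr=\infty$.
\end{enumerate}
\end{theorem}

In particular, no state of the kind found in (b) exists for $\alpha\geq\pi/3$. Part (c) follows from Theorem~\ref{thm:sumrule}, since $|\Gamma(r)|\leq Cm(r)$. Parts (a) and (b) are proved in Appendix~\ref{app:gibbs}. The first uses the entropy method of Georgii and Zessin \cite{gz}. The second combines the Lovász local lemma with van den Berg's exchange argument for two independent copies \cite{vdb}.

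\section{Discussion}

Under the moment condition, an isotropic T-tessellation with short-range dependence must contain triangles. A modeller who forbids angles of $60^\circ$ and less has to accept either a global orientation or slowly decaying correlations. Identity~\eqref{eq:sumrule} names a local statistic, the turning field $g$, in which the slow decay shows.

The following questions are not settled here.
\begin{itemize}
\item Which alternative occurs in Theorem~\ref{thm:gibbs}(c)? The theory in \cite{nh} suggests the second one, with logarithmic growth in \eqref{eq:sumrule}.
\item Where does exponential decay stop? For small $\beta$, Theorem~\ref{thm:gibbs} only locates the change between $\alpha_0$ and $\pi/3$. Theorem~\ref{thm:threshold}(a) shows that the upper bound cannot be lowered by an argument using the minimal angle alone.
\item Does a large finite penalty $\beta$ produce a transition when $\alpha<\pi/3$? Triangles are then allowed, and Proposition~\ref{prop:lift} no longer applies. One would have to show that they stay bound to cells with more than four corners.
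\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:sumrule}}
\label{app:sumrule}

By Propositions~\ref{prop:quad} and~\ref{prop:lift}, $\Theta$ is defined almost surely. Its increments are stationary and isotropic, so $\mean(\Theta(x)-\Theta(y))^2=V(|x-y|)$ for some function $V$, and $\mean g(0)=0$. By \eqref{eq:gbound}, the map $x\mapsto\Theta(x)-\Theta(0)$ is continuously differentiable in $L^2$. Hence $V$ is finite and continuously differentiable.

Apply the identity
\begin{equation*}
2(a-b)(a'-b')=(a-b')^2+(b-a')^2-(a-a')^2-(b-b')^2
\end{equation*}
to the values of $\Theta$ at the corners of the rectangle $[0,r]\times[0,t]$. This gives
\begin{equation*}
\mean\big[(\Theta(0,t)-\Theta(0,0))(\Theta(r,t)-\Theta(r,0))\big]=V\big(\sqrt{r^2+t^2}\big)-V(r).
\end{equation*}
Divide by $t^2$ and let $t\to0$. We obtain $\Gamma(r)=V'(r)/(2r)$, which is \eqref{eq:sumrule}.

Now suppose that $V\leq K^2$. Let $A_R(\TT)$ be the average of $\Theta(y)-\Theta(0)$ over $y\in B(0,R)$. This function of $\TT$ is invariant under rotations about the origin, and its $L^2$ norm is at most $K$. Let $A$ be a weak $L^2$ limit of $A_R$ along a sequence $R\to\infty$. It is again invariant under each such rotation, almost surely.

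For fixed $x$, the variable
\begin{equation*}
A_R(\TT-x)+\Theta(x)-\Theta(0)-A_R(\TT)
\end{equation*}
is the difference between the averages of $\Theta-\Theta(0)$ over $B(x,R)$ and over $B(0,R)$. Its $L^2$ norm is at most $CK|x|/R$. In the limit,
\begin{equation*}
A(\TT-x)+\Theta(x)=A(\TT)+\Theta(0)\quad\text{almost surely.}
\end{equation*}
Put $W(\TT)=\exp\big(4i(\Theta(0)+A(\TT))\big)$. This does not depend on the additive constant in $\theta$, and we have just shown that it is translation invariant. The rotation $\rho_t$ adds $t$ to $\Theta(0)$ modulo $\pi/2$ and leaves $A$ unchanged. So it multiplies $W$ by $e^{4it}$.

\section{Proof of Proposition \ref{prop:pinwheel}}
\label{app:pinwheel}

For a vertex $w$, let $d_w$ be the smaller of $1$ and the distance from $w$ to the edges which do not contain it. Every other vertex is at distance at least $d_w$ from $w$. Fix a small $\epsilon>0$ and put
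\begin{equation*}
h_v=\epsilon\,\min\{d_w:\ w\text{ a vertex},\ |w-v|\leq L+1\}.
\end{equation*}
The constants in the $O$-terms below are absolute.

For a bar with ends $v$ and $v'$, draw $h$ and $h'$ independently and uniformly from $[h_v,1.1h_v]$ and $[h_{v'},1.1h_{v'}]$. Replace the line of the bar by the nearby line which, when directed from $v$ towards $v'$, has $v$ at distance $h$ on its left and $v'$ at distance $h'$ on its right. This description is symmetric in the two ends. Each bar is turned by $O(\epsilon)$ and moved by $O(\epsilon)$. A bar which passes within distance $1$ of a vertex $w$ is moved by $O(\epsilon d_w)$. The new lines are independent and have absolutely continuous laws, so almost surely no two coincide and no three are concurrent. It remains to say where the new bars end.

\paragraph{A vertex $v$ without a flat angle.} All bars at $v$ end there. Direct their new lines away from $v$. Consecutive directions differ by angles in $[\pi/4,3\pi/4]$, and the distances from $v$ to the lines have ratios at least $1/1.1>\cos(\pi/4)$. Hence the half-planes to the left of these lines intersect in a convex polygon around $v$, and each line carries one side of it, directed anticlockwise.

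Let each new bar start at the first corner of its side, run along that side and continue outwards. It then starts at an interior point of the preceding bar. The forward prolongations of the sides of a convex polygon do not meet one another. So we have created only T-vertices, whose non-flat angles are within $O(\epsilon)$ of the old angles at $v$ or of their supplements.

\paragraph{A vertex $v$ with a flat angle.} One bar passes through $v$. Since $\gamma\geq\pi/3$, one or two other bars end at $v$, and if there are two, the three non-flat angles equal $\pi/3$. Let these bars end on the new line of the passing bar. If there are two and they now cross, stop the first one in anticlockwise order at the crossing point. Again we obtain T-vertices with angles at least $\gamma-O(\epsilon)$.

\paragraph{Conclusion.} The operations at a vertex $w$ take place within distance $O(\epsilon d_w)$ of $w$. Two edges at $w$ make an angle of at least $\pi/3$, so their images do not meet farther away. The distance between two disjoint edges is attained at an end $w$ of one of them. Either it exceeds $1$, or it is at least $d_w$ and both edges move by $O(\epsilon d_w)$. In both cases their images are disjoint.

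For small $\epsilon$, the new graph therefore has only T-vertices, its angles exceed $\max(\alpha,\pi/4)$, and its bars are no longer than $L+1$. By Lemma~\ref{lem:faces} it is a T-tessellation with cells of bounded diameter. Every step is local and commutes in distribution with translations and rotations. Every new cell has a corner at an end of a bar, and each end is a corner of two cells. This gives the bound on the number of cells.

\section{Proof of Theorem \ref{thm:threshold}(a)}
\label{app:finite}

We use the following result \cite[Theorem 1.1]{bishop}. \emph{Every simple $n$-gon whose interior angles are all at least $\pi/3$ has an edge-to-edge mesh by $O(n)$ quadrilaterals with all angles in $[\pi/3,2\pi/3]$.} Meshes of a given size and combinatorial type are described by polynomial inequalities, so such a mesh can be chosen as a measurable function of the polygon.

\paragraph{A tessellation with finite range.} We start from Matheron's dead leaves construction. Take a Poisson process of unit intensity on $\R^2\times(0,\infty)$, the last coordinate being time. Keep the position of a point if, for some $y$, it is the earliest point with position in $B(y,1)$. Every closed unit disc contains a kept point. The kept points in a set depend only on the Poisson points within distance $2$ of that set.

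Cover $B(0,R+1)$ by finitely many grid squares of side $1/2$. Once each of them has received a point, no later point in $B(0,R)$ is kept. So the number of kept points in $B(0,R)$ is bounded by a coupon collector's variable, and it has finite moments of all orders.

Let $\mathbf{V}$ be the Voronoi tessellation of the kept points. Each cell lies within distance $1$ of its nucleus. Hence $\mathbf{V}$ is stationary, isotropic and of finite range, and its numbers of cells and vertices in a bounded region have finite moments of all orders. All its angles are less than $\pi$.

\paragraph{Removing small angles.} We protect each vertex by an inscribed polygon, an idea also used in \cite{bishop2}. Around each vertex $v$ of $\mathbf{V}$, draw the circle of radius $d_v/4$, with $d_v$ as in Appendix~\ref{app:pinwheel}. Mark the points where the edges cross it and the midpoints of the arcs between them. Erase the edges inside the circle, and draw the inscribed polygon through the marked points.

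Each side of this polygon subtends a central angle $a<\pi/2$, so its interior angles lie in $(\pi/2,\pi)$. The truncated Voronoi cells have angles $\pi/2+a/2$ at the crossing points and $\pi+a$ at the midpoints. The plane is now divided into simple polygons of diameter at most $2$. All their angles exceed $\pi/2$, and none is flat.

\paragraph{Meshing.} In each polygon, pick a side uniformly at random. Move that side to a standard position by a translation and a rotation, mesh the polygon by Bishop's theorem, and move it back. The union of the meshes is a stationary isotropic tessellation of finite range, with angles in $[\pi/3,2\pi/3]\cup\{\pi\}$.

A flat angle occurs only at an interior point of a polygon side which is a mesh vertex for just one of the two adjacent polygons. So every bar is a mesh edge or lies in a polygon side, and its length is at most $2$.

Apply Proposition~\ref{prop:pinwheel} with $\gamma=\pi/3$. The result is a stationary isotropic T-tessellation with all angles greater than $\alpha$. It has finite range, and is therefore ergodic. Since the meshes have linear size, $\NN$ has finite moments of all orders.

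\section{Proof of Theorem \ref{thm:gibbs}}
\label{app:gibbs}

We first note how Gibbs states arise as limits. For a bounded set $A$, the conditional law required in $A$ involves only the seeds within distance $6L$ of $A$. The measure $P_\Lambda$ has this conditional law as soon as $\Lambda$ contains the $3L$-neighbourhood of $A$. The property is an identity between expectations of bounded measurable local functions. So it is preserved under convergence on all local events.

\subsection*{Existence}

Put one seed near each point of $\Z^2$, with a nearly horizontal line at the even points and a nearly vertical line at the odd points. Give all rays a tolerance larger than $\beta\pi/2$. If the perturbations are small enough, every ray stops at a time close to $1$, on the segment of the next seed, at an angle greater than $\alpha$. So every point is good.

Let $\Lambda_n=[-n,n]^2$. The $\Pi$-probability of seeing such a pattern, and no other seed, in a square containing the $3L$-neighbourhood of $\Lambda_n$ is at least $e^{-Cn^2}$. Thus $P_{\Lambda_n}$ is well defined, and its relative entropy with respect to $\Pi$ is at most $Cn^2$.

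Let $\bar P_n$ be the average of the translates of $P_{\Lambda_n}$ by the vectors of $\Lambda_n$. Relative entropy with respect to $\Pi$ is convex, and it is superadditive over disjoint regions. Hence the restriction of $\bar P_n$ to a square of side $w$ has relative entropy at most $Cw^2$, uniformly in $n$. The local densities are therefore uniformly integrable, and a subsequence of $\bar P_n$ converges on all local events.

The limit is stationary. It is a Gibbs state, because the proportion of translations which bring a given window near the boundary of $\Lambda_n$ tends to zero. Its average over rotations is a stationary isotropic Gibbs state. This proves (a).

\subsection*{Bad squares are rare}

Tile the plane by squares $Q_i$ of side $3L$, indexed by $i\in\Z^2$. Distances between indices are taken in the maximum norm. The \emph{block} of $i$ is the set of the nine indices within distance $1$ of $i$. Let $B_i$ be the event that some point of $Q_i$ is not good. It depends only on the seeds in the squares of that block. We claim that $p=\Pi(B_i)$ can be made as small as we wish.

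Consider a ray, and the unit discs centred on its half-line at distances $3,6,9,\dots$ from its seed. Independently and with a fixed positive probability, each disc contains exactly one seed, lying within $1/4$ of the centre, whose line crosses the half-line within $1/4$ of that seed. No other seed is within $3/4$ of such a seed, so its rays grow freely until time $3/8$ and cut the half-line. Hence the ray is still growing at time $L$ with probability at most $Ce^{-cL}$. A similar estimate appears in \cite{ss}.

By the Mecke formula, the probability that some seed within distance $1$ of $Q_i$ has such a ray is at most $CL^2e^{-cL}$. The probability that $B(z,L)$ is empty for some $z\in Q_i$ is at most $36e^{-L^2/4}$. Choose $L$ so that both are small. Next choose $M$ so that more than $M$ seeds within distance $1$ of $Q_i$ is unlikely. Finally, only finitely many rays are concerned, and their angles and tolerances are positive. So the remaining conditions hold with probability tending to one as $\alpha,\beta\to0$. This proves the claim, for $\alpha$ and $\beta$ at most some $\alpha_0>0$.

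\subsection*{Two independent copies}

We use this form of the Lovász local lemma \cite[Theorem 2.1]{hss}. \emph{Let finitely many events be functions of independent variables. Suppose that each shares variables with at most $d$ others and has probability at most $x(1-x)^d$, where $0<x<1$. Let $A$ be an event which shares variables with at most $n$ of them. Then, given that none of them occurs, $A$ has probability at most $(1-x)^{-n}$ times its unconditional probability.}

Let $\omega\sim P_\Lambda$ and $\omega'\sim P_{\Lambda'}$ be independent. Write $\omega_k$ and $\omega'_k$ for their restrictions to $Q_k$. Let $E_i$ be the event that a point of $Q_i\cap\Lambda$ is not good for $\omega$, or a point of $Q_i\cap\Lambda'$ is not good for $\omega'$. The joint law $\mathbb{Q}$ of $(\omega,\omega')$ is $\Pi\otimes\Pi$ conditioned on no $E_i$ occurring. If $2p\leq1/100$, the lemma applies with $d=24$ and $x=1/25$.

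Call $i$ \emph{open} if $B_i$ occurs for at least one of the $2^9$ configurations obtained by choosing $\omega_k$ or $\omega'_k$ for each $k$ in the block of $i$. Take $n$ indices at mutual distance at least $3$. By the lemma, they are all open with $\mathbb{Q}$-probability at most
\begin{equation*}
(2^9p)^n(1-1/25)^{-25n}\leq(3\cdot2^9p)^n.
\end{equation*}
A \emph{path} is a sequence of distinct indices with steps of length at most $2$. At most $24^n$ paths with $n$ indices start from a given index, and each contains at least $n/25$ indices at mutual distance at least $3$. We take $p$ so small that one of these paths is entirely open with probability at most $e^{-n}$.

Fix a finite set $S$ of indices. Let $K$ be the union of $S$ and of the blocks of all indices reached by open paths which start within distance $1$ of $S$. Then $K$ is almost surely finite, and
\begin{equation}
\label{eq:cluster}
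\mathbb{Q}(K\text{ reaches distance $t$ from }S)\leq9|S|e^{-t/2}.
\end{equation}
The block of any open index is either contained in $K$ or disjoint from it.

Now exchange $\omega_k$ and $\omega'_k$ for all $k\in K$. The set of open indices does not change. So the exchange is an involution, and it preserves $\Pi\otimes\Pi$ on each event $\{K=K_0\}$ with $K_0$ finite. Its effect on the events $E_i$ is as follows.
\begin{itemize}
\item If $i$ is not open, $E_i$ fails both before and after the exchange.
\item If the block of $i$ is disjoint from $K$, then $E_i$ is unaffected.
\item If the block of $i$ lies in $K$ and $Q_i\cap\Lambda=Q_i\cap\Lambda'$, then $E_i$ is unaffected, being symmetric in the two copies.
\end{itemize}
Hence the exchange preserves $\mathbb{Q}$ on the event that $\Lambda$ and $\Lambda'$ agree on the squares of $K$.

Let $f$ be a function of the seeds in the squares of $S$, with $|f|\leq1$. The exchange reverses the sign of $f(\omega)-f(\omega')$. So the means of $f$ under $P_\Lambda$ and $P_{\Lambda'}$ differ by at most twice the probability that $K$ reaches a square on which $\Lambda$ and $\Lambda'$ disagree. By \eqref{eq:cluster}, $P_\Lambda$ converges in total variation on bounded windows. The limit $P$ is a Gibbs state. It does not depend on how $\Lambda$ grows, so it is stationary and isotropic.

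Next take $\Lambda=\Lambda'$. Let $f'$ be a function of the seeds in the squares of another finite set $S'$, with $|f'|\leq1$. Then
\begin{equation*}
\cov(f,f')=\tfrac12\mean\big[(f(\omega)-f(\omega'))(f'(\omega)-f'(\omega'))\big].
\end{equation*}
On the event $K\cap S'=\emptyset$, the exchange reverses the sign of the product, so this event contributes nothing. Use \eqref{eq:cluster} and let $\Lambda$ grow. Under $P$ we obtain
\begin{equation}
\label{eq:expmix}
|\cov(f,f')|\leq C(1+R)^2e^{-ct}
\end{equation}
whenever $f$ and $f'$ are bounded by $1$ and depend on the seeds in two discs of radius $R$ separated by a distance $t$. So $P$ is ergodic and $m(r)\leq Ce^{-cr}$. This proves (b).

\section{Proof of Theorem \ref{thm:threshold}(c)}
\label{app:sharp}

\subsection*{The angle field}

Give independent uniform values in $[0,1]$ to the cells of the Voronoi tessellation $\mathbf{V}$ of Appendix~\ref{app:finite}, and let $Y$ be the convolution of the resulting function with $\kappa$. The field $Y$ is stationary, isotropic and of finite range. It has a deterministic Lipschitz constant.

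Given $\mathbf{V}$, the variable $Y(0)$ is a convex combination of independent uniform variables. Its conditional density is at most the inverse of the largest weight, hence at most the number of cells meeting $B(0,1)$. So $Y(0)$ has a bounded density, and its distribution function is Lipschitz. Compose $Y$ with this function, multiply by $\pi/2$ and rescale space. We obtain a stationary isotropic Lipschitz field $\xi$, with range of dependence at most $1$, such that $\xi(0)$ is uniform on $[0,\pi/2]$.

Let the $\xi_k$ be independent copies of $\xi$, and let $U$ be an independent uniform variable on $[0,\pi/2]$. For an integer $k_0$ chosen below, put
\begin{equation*}
\psi(x)=U+\sum_{k\geq k_0}\big(\xi_k(2^{-k}x)-\xi_k(0)\big)\pmod{\pi/2}.
\end{equation*}
This field has Lipschitz constant at most $C2^{-k_0}$. Its law is invariant under translations and rotations of the argument, and under the addition of a constant.

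\subsection*{The tessellation}

Let $\XX$ be the set of seed positions of one Gibbs state given by Theorem~\ref{thm:gibbs}(b), independent of $\psi$ and rescaled so that every closed unit disc contains a point. It is stationary and isotropic, and it satisfies \eqref{eq:expmix}. There is a deterministic bound $M'$ on its number of points in any disc of radius $100$. Choose $b>0$ and then $\sigma>0$ such that
\begin{equation*}
8bM'<\pi,\qquad60\sigma<b,\qquad3\sigma<\min(\pi/2-\alpha,\,1/100).
\end{equation*}
Choose $k_0$ so that $\psi$ varies by at most $\sigma$ over any distance up to $100$.

Conditionally on $\XX$ and $\psi$, give each $x\in\XX$ an independent direction $\vartheta_x$, uniform on $[\psi(x)-\sigma,\psi(x)+\sigma]$ modulo $\pi/2$. Give it also an independent uniform label, and independent auxiliary variables for the random choices below. Call two points of $\XX$ \emph{neighbours} if they are within distance $100$. The directions of neighbours differ by at most $3\sigma$.

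The \emph{cross} of $x$ consists of two segments of length $10$, with directions $\vartheta_x$ and $\vartheta_x+\pi/2$ and with a common midpoint $z_x$. The midpoint is drawn uniformly among the points of $B(x,1)$ which are at distance at least $b$ from both lines of the cross of every neighbour with a smaller label. The forbidden area is at most $8bM'<\pi$, so this is possible.

The recursion is well founded. Indeed, a chain of $k$ steps between neighbours, with decreasing labels, starts from a given point with probability at most
\begin{equation}
\label{eq:chains}
(M')^k/(k+1)!\,.
\end{equation}

Prolong each of the four arms of each cross until it first meets the interior of a nearly perpendicular segment of an unprolonged cross. This happens within distance $11$ of the midpoint. To see this, let $q$ be the point at distance $8$ from $z_x$ in the direction of the arm. Some $y\in\XX$ lies within $1$ of $q$, so $|z_y-q|\leq2$. One segment of the cross of $y$ then cuts the prolongation within distance $2.1$ of both $q$ and $z_y$.

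If prolonged segments of two different crosses meet, they belong to neighbours. They cannot be nearly parallel, because the midpoint of one is at distance at least $b$ from the line of the other, and $11\cdot3\sigma<b$. So they meet at an angle within $3\sigma$ of $\pi/2$. For the same reason, no three segments have a common point. Every end lies in the interior of another segment.

By Lemma~\ref{lem:faces}, the prolonged segments form a tessellation. Proposition~\ref{prop:pinwheel} applies to it with $\gamma=\pi/2-3\sigma$ and with bars of length at most $22$. Let $\TT$ be the result. It is a stationary isotropic T-tessellation, its angles exceed $\alpha$, and $\NN$ is bounded.

\subsection*{Decay of correlations}

The cells meeting $B(z,1)$ are determined by the crosses and auxiliary variables of the points within a fixed distance of $z$. Let $R_z$ be $100$ plus the largest distance from $z$ reached by chains with decreasing labels starting from these points. Then $R_z$ depends only on $\XX$ and the labels. The marked points in $B(z,t)$ determine whether $R_z\leq t$, and in that case they determine the cells meeting $B(z,1)$. By \eqref{eq:chains}, $R_z$ exceeds $t$ with probability at most $Ce^{-t}$.

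Let $f$ and $f'$ be as in the definition of $m(r)$, with $r$ large. Multiply them by the indicators of $\{R_0\leq r/4\}$ and $\{R_{re_1}\leq r/4\}$ respectively. This changes their covariance by $O(e^{-r/4})$. They now depend only on the marked points in $B(0,r/4)$ and in $B(re_1,r/4)$.

The marks are conditionally independent. After they are integrated out, \eqref{eq:expmix} bounds the conditional covariance given $\psi$ by $Cr^2e^{-cr}$. It remains to bound the covariance of
\begin{equation*}
F(\psi)=\mean[f\mid\psi]\quad\text{and}\quad F'(\psi)=\mean[f'\mid\psi].
\end{equation*}
These functions are defined by the construction above for every field which varies by at most $\sigma$ over distances up to $100$. They depend only on the restrictions of the field to the two discs.

Suppose that two such fields $\psi$ and $\tilde\psi$ differ at each $x$ by at most $t|x|$, modulo $\pi/2$. The corresponding directions at $x$ can be coupled so that they differ with probability at most $t|x|/(2\sigma)$. Only the points in $B(0,R_0)$ matter, and there are at most $CR_0^2$ of them. Hence
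\begin{equation}
\label{eq:lipschitz}
|F(\psi)-F(\tilde\psi)|\leq Ct\,\mean R_0^3\leq Ct.
\end{equation}

Choose $n$ with $r/8<2^n\leq r/4$, and write
\begin{equation*}
\psi(x)=\sum_{k=k_0}^{n}\xi_k(2^{-k}x)+\zeta(x)\pmod{\pi/2}.
\end{equation*}
The field $\zeta$ has Lipschitz constant at most $C/r$. Since $U$ is uniform, $\zeta$ is independent of $\xi_{k_0},\dots,\xi_n$ when taken modulo $\pi/2$. The two discs are at distance $r/2>2^n$. So $F(\psi)$ and $F'(\psi)$ are conditionally independent given $\zeta$, and
\begin{equation}
\label{eq:product}
\cov\big(F(\psi),F'(\psi)\big)=\cov\big(\mean[F(\psi)\mid\zeta],\,\mean[F'(\psi)\mid\zeta]\big).
\end{equation}

Compare $\psi$ with
\begin{equation*}
\tilde\psi(x)=\sum_{k=k_0}^{n-1}\xi_k(2^{-k}x)+\xi_n(0)+\zeta(0)\pmod{\pi/2}.
\end{equation*}
The two fields differ at $x$ by at most $C|x|/r$. Since $\xi_n(0)$ is uniform, $\tilde\psi$ is independent of $\zeta$. By \eqref{eq:lipschitz}, $\mean[F(\psi)\mid\zeta]$ is within $C/r$ of the constant $\mean F(\tilde\psi)$. The same argument, centred at $re_1$, applies to $F'$. So the covariance in \eqref{eq:product} is $O(r^{-2})$, uniformly in $f$ and $f'$. This proves that $m(r)=O(r^{-2})$.

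The argument also applies when the unit discs are replaced by discs of any fixed radius. Hence $\TT$ is mixing, and in particular ergodic. It belongs to $\cR(\alpha)$, which completes the proof.

\end{document}
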